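# Logarithm or Iterated Logarithm: The Exact Cost of Large Stepsize Gradient Descent for Logistic Regression in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent (GD) with a large constant stepsize $\eta$ for logistic regression on $n$ points in the plane with margin $\gamma$. Crawshaw and Liu (2026) placed the worst-case time to reach the stable phase between $\Omega(n/\gamma+1/\gamma^2)$ and $\mathcal O(n/\gamma+\log(1/\gamma)/\gamma^2)$. We close this gap, and find that the answer depends on whether the stepsize or the dataset is chosen first. For every large stepsize, some dataset delays the transition for $(1-o(1))\log(1/\gamma)/\gamma^2$ steps, and the leading constant $1$ is optimal. If the dataset is fixed and the stepsize is then tuned, the worst-case number of steps to reach arbitrarily small loss is instead
$$\Theta\left(\frac n\gamma+\frac{\log\log n}{\gamma^2}\right).$$
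This is also the exact complexity of the batch perceptron in the plane. The upper bound uses a maximal inequality to show that slow oscillations are unstable at most scales. The lower bound constructs a dataset that repeatedly steers the iterates back onto an unstable oscillation.

## 1 Introduction

Large stepsizes make the training loss non-monotonic, yet they can speed up optimization (Cohen et al., 2021; Wu et al., 2024). For logistic regression in the plane, Crawshaw and Liu (2026) proved that GD reaches any accuracy in a number of steps that does not depend on the accuracy. We determine that number.

After absorbing the labels into the inputs, the objective and the algorithm are
$$F(w)=\frac1n\sum_{i=1}^n\log\left(1+e^{-\langle w,x_i\rangle}\right),\qquad w_{t+1}=w_t-\eta\nabla F(w_t),\qquad w_0=0.$$

**Assumption 1.1.** The dataset $X=(x_1,\dots,x_n)$ lies in the unit disc of $\mathbb R^2$ and has margin $\gamma=\max_{\|w\|=1}\min_i\langle w,x_i\rangle$, where $n\ge2$ and $0<\gamma\le1/6$.

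We consider two measures of running time:
$$\tau_\eta(X)=\min\Big\{t: F(w_t)\le\frac1{8\eta}\Big\},\qquad N(X)=\min\Big\{t:\inf_{\eta>0}F(w_t)=0\Big\}.$$
The first is the stable transition time, after which the loss decreases monotonically. The second is the smallest budget with which a tuned stepsize achieves every accuracy. It equals $\tau_\eta(X)$ once $\eta$ exceeds a threshold depending on $X$ (Lemma 2.1).

Let $\eta_0=\max\{n,32\gamma^{-2}\log(256\gamma^{-2})\}$. For $\eta\ge\eta_0$, Crawshaw and Liu bound the worst case of $\tau_\eta$ up to a factor $\log(1/\gamma)$. Table 1 shows that their upper bound cannot be improved for a prescribed stepsize. For a fixed dataset, neither of their bounds has the right order.

| Worst case of | Previous lower bound | Previous upper bound | This paper |
|---|---|---|---|
| $\tau_\eta$, any $\eta\ge\eta_0$ | $\frac n\gamma+\frac1{\gamma^2}$ | $\frac n\gamma+\frac{\log(1/\gamma)}{\gamma^2}$ | $\Theta\big(\frac n\gamma+\frac{\log(1/\gamma)}{\gamma^2}\big)$ |
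| $N$ | $\frac n\gamma$ | $\frac n\gamma+\frac{\log(1/\gamma)}{\gamma^2}$ | $\Theta\big(\frac n\gamma+\frac{\log\log(8n)}{\gamma^2}\big)$ |

*Table 1: Bounds under Assumption 1.1. Previous bounds are from Crawshaw and Liu (2026), with constants omitted. Their $\Omega(1/\gamma^2)$ instance depends on $\eta$, so it gives no bound on $N$.*

**Notation.** Logarithms are natural, and $\mathcal O,\Omega,\Theta$ hide universal constants only. We rotate the plane so that $x_i=(p_i,q_i)$ with $p_i\ge\gamma$. We set $\chi(a)=1,\frac12,0$ for $a<0$, $a=0$, $a>0$, respectively.

### 1.1 Technical Overview

The slowest oscillations bounce across the cone of separators with angular amplitude $\Theta(\gamma)$. Each bounce multiplies the norm by $1+\Theta(\gamma^2)$, so a trajectory that keeps bouncing while its norm grows by a factor $K$ spends $\Theta(\log K/\gamma^2)$ steps. The question is how large $K$ can be.

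To keep bouncing, the updates must grow with the norm while the angle barely changes. The update is then very sensitive to the angle, which makes the bouncing unstable. At finite $\eta$, the sigmoid offers a continuum of update sizes, and a dataset tuned to $\eta$ stays balanced up to $K\approx1/\gamma^2$.

**Our Upper Bound.** As $\eta\to\infty$ on a fixed dataset, only $2n$ update sizes remain. At most scales, each of them is off by a relative error of at least $1/n$ from the size that would balance the oscillation. We show that this error triples at every bounce, so slow oscillation breaks down within $\operatorname{polylog}n$ steps. The exceptional values of the log-norm have measure $\mathcal O(\log\log n)$.

**Our Lower Bound.** A trajectory that loses its balance can be caught and sent back. We use one group of points to contract errors quadratically, and another to aim the iterate at the unstable oscillation again. The detour makes $\operatorname{poly}(K)$ times the usual progress, so it must be followed by $\operatorname{poly}(K)$ slow bounces. This requires aiming to precision $e^{-\operatorname{poly}(K)}$, which $n$ points can do when $K=(\log n)^{\Omega(1)}$.

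### 1.2 Related Work

**Transition times.** Wu et al. (2024) introduced the two-phase analysis and bounded the transition time linearly in $\eta$. Our starting point is the observation of Crawshaw and Liu (2026) that planar oscillations force geometric growth. In higher dimension, Gong and Li (2026) proved a bound polylogarithmic in $\eta$. Wen et al. (2026) found the order $(\log\eta)^{\min\{n,d\}-2}$ for fixed $n$ and small fixed $\gamma$, and Musat and Boumal (2026) also ruled out a stepsize-independent bound for $d=3$. These results leave the planar gap open. The last two papers use planar trajectories tuned to $\eta$, initialized through a third dimension. Our Theorem 3.2 uses the alternation between two samples that appears in Wen et al., but stays in the plane and obtains the sharp dependence on $\gamma$.

**The perceptron limit.** Tyurin (2025) showed that GD becomes a batch perceptron as $\eta\to\infty$, and bounded its running time by $\mathcal O(n/\gamma^2)$ using the argument of Novikoff (1962). Musat and Boumal (2026) made the limit quantitative, including ties and multiple classes. Lemma 2.1 restates this connection. To our knowledge, the exact planar complexity of the batch perceptron was not known.

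**Cycles.** GD can converge to stable cycles on non-separable data (Meng et al., 2024). On separable data the cycle must drift as the norm grows, so we need a whole family of attracting cycles. We stabilize them by passing through a critical point, a standard device in one-dimensional dynamics.

## 2 Upper Bounding the Transition Time

### 2.1 Statement of Results

**Theorem 2.1.** Under Assumption 1.1, $N(X)=\mathcal O\big(n/\gamma+\log\log(8n)/\gamma^2\big)$.

**Theorem 2.2.** Under Assumption 1.1, every $\eta\ge\eta_0$ satisfies $\tau_\eta(X)\le(\log(1/\gamma)+193)/\gamma^2+4n/\gamma$.

Theorem 2.2 only sharpens a constant of Crawshaw and Liu, and is proved in Appendix A. For Theorem 2.1 we work with the batch perceptron
$$v_0=0,\qquad v_{t+1}=v_t+\sum_{i=1}^n\chi(\langle v_t,x_i\rangle)\,x_i .$$

**Lemma 2.1.** $N(X)$ is the first $t$ with $\langle v_t,x_i\rangle>0$ for all $i$. Moreover, $\|v_t\|\le n/\gamma$ for all $t$, and $\tau_\eta(X)=N(X)$ for all sufficiently large $\eta$.

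The proof is in Appendix A.

### 2.2 Previous Bottleneck: Geometric Growth Alone

We first adapt the argument of Crawshaw and Liu to the perceptron. Write $N=N(X)$ and $v_t=(h_t,y_t)$. For $1\le t<N$ we have $h_t>0$ and $y_t\neq0$, so we can set $\sigma_t=\operatorname{sign}y_t$ and $u_t=|y_t|/h_t$. For $q_i\ne0$ let $b_i=p_i/|q_i|\ge\gamma$, and define the nondecreasing functions
$$g^\sigma(u)=\sum_{i:\,\sigma q_i<0}|q_i|\,\chi(b_i-u),\qquad\sigma\in\{+,-\}.$$
Together, $g^+$ and $g^-$ take at most $2n$ positive values, which we call *levels*.

Point $i$ contributes to step $t$ exactly when $\sigma_tq_i<0$ and $b_i\le u_t$. Hence, with $Q_t=g^{\sigma_t}(u_t)\in(0,n]$,
$$y_{t+1}=y_t-\sigma_tQ_t,\qquad \max\{\gamma Q_t,\gamma/2\}\le h_{t+1}-h_t\le u_tQ_t,\qquad u_t\ge\gamma.\tag{1}$$

Call $t\in[1,N-2]$ an *oscillation* if $\sigma_{t+1}\neq\sigma_t$, in which case $Q_t=|y_t|+|y_{t+1}|$. A *run* is a maximal interval in $[1,N-1]$ on which $\sigma_t$ is constant. Along a run, $|y_t|$, $u_t$ and $Q_t$ are nonincreasing. It follows by induction that $|y_t|\le n$ for $t<N$.

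**Lemma 2.2.** Every run has at most $1+2n/\gamma$ steps. If $t\ge1$ and $t'$ is the first oscillation at or after $t$, then
$$Q_t\ge Q_{t'}\ge h_t(u_{t'}+u_{t'+1})\ge2\gamma h_t,\qquad \log(h_{t+1}/h_t)\ge\gamma^2.\tag{2}$$

*Proof.* Let $x_j$ contribute to the last step of a run. Since $u_t$ is nonincreasing, $x_j$ contributes with weight at least $1/2$ throughout the run. All contributing points lie in one quadrant, so $\langle v_t,x_j\rangle$ rises by at least $\|x_j\|^2/2$ per step. It starts above $-n\|x_j\|$ and is nonpositive at the last step. Since $\|x_j\|\geq\gamma$, the first claim follows.

For (2), use $Q_{t'}=|y_{t'}|+|y_{t'+1}|$ and the monotonicity of $h_t$. Then (1) gives $h_{t+1}\ge(1+2\gamma^2)h_t$. ∎

Let $T$ be the second-to-last oscillation, with $T=0$ if there are fewer than two. Then
$$N\le T+3+4n/\gamma.\tag{3}$$
Set $t_1=\lceil\gamma^{-2}\rceil$ and $k=\lceil\log(2n)\rceil$. We may assume $T\ge t_1$, since otherwise (3) proves Theorem 2.1. By (1), $h_{t_1}\ge1/(2\gamma)$, and by Lemma 2.1, $h_{T+1}\le n/\gamma$. Therefore
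$$\sum_{t=t_1}^T\log(h_{t+1}/h_t)\le k.\tag{4}$$
With (2), this gives $T\le t_1+k/\gamma^2$. To do better, we must show that (2) cannot be nearly tight over most of this range.

### 2.3 Proof of Theorem 2.1

The bound $T\le t_1+k/\gamma^2$ suffices if $n$ is bounded or $\gamma\ge k/n$. So assume that $n$ exceeds a large universal constant and that $\gamma<k/n$. Put $R=k^6$ and $L=k^5\le n$.

Split $[t_1,T]$ into *blocks* of $L$ consecutive steps, leaving fewer than $L$ steps over. Call step $t$ *fast* if $Q_t>R\gamma h_t$, and *wide* if $u_t>R\gamma$. A block is *slow* if it has no fast step and no wide step.

**Lemma 2.3.** The blocks that are not slow contain at most $(2+\log R)/\gamma^2+2L+1$ steps in total.

*Proof.* A fast step has $\log(h_{t+1}/h_t)\ge\log(1+R\gamma^2)\ge R\gamma^2/2$. By (4), blocks with a fast step contain at most $2kL/(R\gamma^2)=2/\gamma^2$ steps.

Now let $t\le T$ be wide but not fast, and let $\ell=\min_\sigma g^\sigma(R\gamma)$. We claim that
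$$\ell/(R\gamma)\le h_t\le\ell/(2\gamma).$$
The first inequality follows from $\ell\le Q_t\le R\gamma h_t$. For the second, suppose $\ell<2\gamma h_t$. Let $t'$ be the first oscillation at or after $t$, and choose $r\in\{t',t'+1\}$ with $g^{\sigma_r}(R\gamma)=\ell$. Since $t'\le T$, inequality (2) applies at $r$ and gives $Q_r>\ell$. Hence $u_r>R\gamma$, and (2) shows that $t$ is fast, a contradiction.

By (2), the claimed range for $h_t$ is occupied for at most $1+\log R/\gamma^2$ consecutive steps. The blocks that meet these steps contain at most $2L$ others. ∎

We next find the scales at which slow oscillation is unstable. With $\inf\emptyset=\infty$, define
$$\beta^\sigma(\lambda)=\log\min\Big\{R\gamma,\ \inf\{u:g^\sigma(u)\ge e^\lambda\}\Big\},\qquad\lambda\in\mathbb R.$$
Each $\beta^\sigma$ is a nondecreasing step function with values in $[\log\gamma,\log (R\gamma)]$. By monotonicity of $g^\sigma$, whenever $u_t\le R\gamma$,
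$$\beta^{\sigma_t}(\log Q_t)\le\log u_t\le\beta^{\sigma_t}(\mu)\quad\text{for all }\mu>\log Q_t.\tag{5}$$

**Lemma 2.4.** There is a set $E\subset\mathbb R$ of measure at most $36\log R+4$ such that, whenever $\log H\notin E$, some $\lambda$ satisfies the following with $c^\sigma=e^{\beta^\sigma(\lambda)}$:

(a) $e^\lambda=H(c^++c^-)$;

(b) $|\beta^\sigma(\mu)-\beta^\sigma(\lambda)|\le|\mu-\lambda|/6$ for all $\mu$ and both $\sigma$;

(c) $|\log Q-\lambda|\ge1/n$ for every level $Q$.

*Proof.* The measure $\nu=d\beta^++d\beta^-$ has mass at most $2\log R$. Let $U_1$ be the union of all open intervals $I$ with $\nu(I)>|I|/6$. The Vitali covering lemma gives $|U_1|\le3\cdot6\cdot2\log R$; this is the Hardy–Littlewood maximal inequality. Property (b) holds outside $U_1$. Property (c) holds outside a set $U_2$ of measure at most $2n\cdot2/n=4$.

Let $\psi(\lambda)=\lambda-\log(e^{\beta^+(\lambda)}+e^{\beta^-(\lambda)})$. This function has finitely many jumps, all downward, and is a translation between them. Since $\psi(\lambda)\to\pm\infty$ as $\lambda\to\pm\infty$, it is onto. It also does not increase the measure of any set. Take $E=\psi(U_1\cup U_2)$, and solve $\psi(\lambda)=\log H$. ∎

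Property (a) says that an update of size $e^\lambda$ would carry the iterate exactly between the slopes $c^+$ and $-c^-$. The next lemma shows that the perceptron is repelled from this balance.

**Lemma 2.5.** If $\{a,\dots,a+L-1\}$ is a slow block, then $[\log h_a,\log h_{a+L}]\subset E$.

*Proof.* By (1), $\log(h_{a+L}/h_a)\le LR^2\gamma^2\le k^{19}/n^2\le1/(6n)$. Suppose that $H\in[h_a,h_{a+L}]$ has $\log H\notin E$. Take $\lambda$ and $c^\pm$ from Lemma 2.4, and set
$$\delta_t=\log Q_t-\lambda,\qquad e_t=\log\frac{|y_t|}{Hc^{\sigma_t}}.$$
By (5) and (b), every step with $u_t\le R\gamma$ satisfies
$$|\log u_t-\log c^{\sigma_t}|\le|\delta_t|/6.\tag{6}$$
For $t$ in the block, $Q_t\in[2\gamma h_t,R\gamma h_t]$, while $e^\lambda\in[2\gamma H,2R\gamma H]$. Together with (c) and (6), this gives
$$\frac1n\le|\delta_t|\le\log(2R),\qquad|e_t|\le\frac{|\delta_t|}6+\frac1{6n}\le\frac{|\delta_t|}3.\tag{7}$$

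*The block has few oscillations.* Let $t$ and $t+1$ lie in the block. If $t$ is an oscillation, then $Q_t=|y_t|+|y_{t+1}|$ and (a) give
$$(c^++c^-)e^{\delta_t}=c^{\sigma_t}e^{e_t}+c^{\sigma_{t+1}}e^{e_{t+1}}.$$
So $\delta_t$ lies between $e_t$ and $e_{t+1}$. Since $|e_t|<|\delta_t|$, we get $|e_{t+1}|\ge|\delta_t|$, and (7) yields $|\delta_{t+1}|\ge3|\delta_t|$.

If $t$ is not an oscillation, then $Q_t<|y_t|$ gives $\delta_t<e_t$, which forces $\delta_t<0$. Since $Q_{t+1}\le Q_t$, we get $|\delta_{t+1}|\ge|\delta_t|$.

By (7), the sign $\sigma_t$ therefore changes at most $\log_3(n\log(2R))\le2k$ times within the block.

*The runs are short.* Let $t$ lie in the block, and let $t'$ be the first oscillation at or after $t$, possibly outside the block. We have $u_{t'}\le u_t\le R\gamma$ and $Q_{t'}\in[2\gamma h_t,R\gamma h_t]$, so $|\delta_{t'}|\le\log(2R)$ as in (7). Applying (6) at $t$ and $t'$ gives $u_t/u_{t'}\le(2R)^{1/3}\le2k^2$. Each step from $t$ to $t'-1$ lowers $|y|$ by at least $Q_{t'}\ge h_tu_{t'}$. Hence $t'-t\le u_t/u_{t'}\le2k^2$.

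The two estimates give $L\le(2k+1)(2k^2+1)$, which contradicts $L=k^5$. ∎

The intervals in Lemma 2.5 have disjoint interiors, and each has length at least $L\gamma^2$ by (2). So slow blocks contain at most $|E|/\gamma^2$ steps. With Lemma 2.3,
$$T\le t_1+3L+1+\frac{37\log R+6}{\gamma^2}.$$
Since $L\le n$ and $\log R=\mathcal O(\log\log n)$, inequality (3) proves Theorem 2.1. ∎

## 3 Lower Bounding the Transition Time

**Theorem 3.1.** For all $n\ge2$ and $\gamma\le1/6$, some dataset satisfying Assumption 1.1 has $N(X)=\Omega\big(n/\gamma+\log\log(8n)/\gamma^2\big)$.

**Theorem 3.2.** For all $n\ge2$, $\gamma\le1/6$ and $\eta\ge\eta_0$, some dataset satisfying Assumption 1.1 has $\tau_\eta(X)\ge(\log(1/\gamma)-3)/\gamma^2$.

Theorem 3.2 is proved in Appendix B. Combined with the $\Omega(n/\gamma)$ bound in Theorem 3.1 of Crawshaw and Liu, it gives the first row of Table 1. With Theorem 2.2, it shows that the worst case of $\tau_\eta$ is $(1+o(1))\log(1/\gamma)/\gamma^2$ whenever $\gamma\to0$ and $n\gamma=o(\log(1/\gamma))$.

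Theorem 3.1 also separates constant from adaptive stepsizes. Adaptive GD needs $\mathcal O(1/\gamma^2)$ steps (Zhang et al., 2025), and earlier lower bounds allowed constant stepsizes to match this when $n=\mathcal O(1/\gamma)$. At $n=\lceil1/\gamma\rceil$, even tuned constant stepsizes lose a factor of order $\log\log(1/\gamma)$.

Theorem 3.1 rests on two lemmas. The first is elementary and is proved in Appendix B.

**Lemma 3.1.** For all $n\ge2$ and $\gamma\le1/6$, one dataset has $N\ge n/(18\gamma)$, and another has $N\ge1/(18\gamma^2)-n/2$.

**Lemma 3.2.** Let $K$ be a sufficiently large odd integer, and put $L=K^4$ and $m=K^{2L+6}$. If $m^2\le n\le\gamma^{-2}$, then some dataset has $N\ge\log K/(100\gamma^2)$.

*Proof of Theorem 3.1.* Lemma 3.1 gives $\max_XN(X)=\Omega(n/\gamma+1/\gamma^2)$. This suffices if $n$ is bounded. It also suffices if $n>\gamma^{-2}$, since then $n/\gamma\ge\sqrt n/\gamma^2$. In the remaining case, take the largest odd $K$ with $m^2\le n$. Then $\log n\le K^5$, so Lemma 3.2 gives $N\ge\log\log n/(500\gamma^2)$. ∎

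*Proof of Lemma 3.2.* The hypotheses give $\gamma\le1/m$, which we use throughout.

**Step 1: A family of attracting cycles.** We construct a nondecreasing function $f$ such that $\Phi_s(z)=z-sf(z)$ has a cycle of length $L+3$ for every $s\in[16,2K]$. Here $z$ will be the rescaled slope of the iterate, and $s$ its rescaled inverse first coordinate. Let
$$A_j(s)=\frac s{s-2}+\Big(2-\frac s{s-2}\Big)(s-1)^{j-L}\quad(0\le j\le L),\qquad B(s)=2+s\log\frac s4.$$
Then $s/(s-2)<A_j\le2$, $A_L=2$, and $A_{j+1}=(s-1)A_j-s$. Also,
$$|A_j'|\le\frac2{(s-2)^2}+\max_{i\ge0}\frac{i}{(s-1)^{i+1}}<\frac1{50}.$$

Define $f$ on three ranges:

- *Bouncing:* $f(z)=\operatorname{sign}(z)\max\{|z|-1,0\}$ for $|z|\le2$.
- *Focusing:* $f(z)=-1-\log\frac{2-z}4$ for $2-2K\le z\le-2$.
- *Aiming:* $f(B(s))=(B(s)+A_0(s))/s$ for $16\le s\le2K$, with $f$ linear on $[2,B(16)]$.

The last definition is valid because $B'\ge1$. We have $f(B(16))\in(1,2)$, $B(16)>24$, and
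$$\frac d{ds}f(B(s))=\frac1s\Big(1+A_0'-\frac{2+A_0}s\Big)\in(0,1).$$
Extend $f$ by constants to $J=(-K^2/2,K^2/2)$. It is nondecreasing and $1$-Lipschitz on $J$.

Outside $J$, we add three jumps that will be used only to enter the cycle:
$$f(z)=\begin{cases}-2K,&z\le-K^2/2,\\ K+1-2/K,&K^2/2\le z<K^2,\\ 2K,&z\ge K^2.\end{cases}$$

Since $L$ is odd, direct substitution shows that $\Phi_s(\zeta_j(s))=\zeta_{j+1}(s)$, with indices modulo $L+3$, where
$$\zeta_j=(-1)^{j+1}A_j\quad(0\le j\le L),\qquad\zeta_{L+1}=2-s,\qquad\zeta_{L+2}=B(s).$$
For $16\le s\le K$, we have $|\zeta_j'|\le K$ and $1+2/K\le|\zeta_j|\le K^2/4$, and $\Phi_s$ is $K$-Lipschitz on $J$.

In the focusing range, $f'(z)=1/(2-z)$, so $\Phi_s'(\zeta_{L+1})=0$. Within distance $1$ of $\zeta_{L+1}$ we have $|\Phi_s''|\le s/(s-1)^2\le1$. Hence
$$|\Phi_s(z)-\zeta_{L+2}|\le|z-\zeta_{L+1}|^2\qquad\text{if }|z-\zeta_{L+1}|\le1.\tag{8}$$

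**Step 2: The dataset.** For $1\le i\le2Km$, let
$$b_i^\pm=\inf\{z>0:|f(\pm z)|\ge i/m\}\in[1,K^2].$$
The dataset consists of:

- the $4Km$ points $(\gamma b_i^+,-\frac12)$ and $(\gamma b_i^-,\frac12)$;
- $2Km$ copies of $(p,\frac12)$, with $p\in[0.6,0.8]$ chosen in Step 3;
- $n-6Km\ge1$ copies of $(\gamma,0)$.

All norms are at most $1$, and the margin is exactly $\gamma$.

Rescale the iterates as $v_t=\frac m2(h_t,y_t)$, and put $s_t=1/(2\gamma h_t)$ and $z_t=s_ty_t$. The first step gives $y_1=K$ and
$$1.2K\le h_1\le4K^3\gamma+1.6K+n\gamma/m.$$
In particular, $1/s_1\le6K/m<1/K$. As long as $y_t\ge-K$, we have $ph_t+y_t/2>0$, so the last two groups of points do not contribute to step $t$. This condition will hold at every step we consider.

The inner product of $v_t$ with $(\gamma b_i^\pm,\mp\frac12)$ has the sign of $b_i^\pm\mp z_t$. For $\sigma=\operatorname{sign}z$, define
$$\tilde f(z)=\frac\sigma m\sum_i\chi(b_i^\sigma-|z|),\qquad\pi(z)=\frac1m\sum_ib_i^\sigma\,\chi(b_i^\sigma-|z|).$$
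The perceptron then reads
$$y_{t+1}=y_t-\tilde f(z_t),\qquad\frac1{s_{t+1}}=\frac1{s_t}+4\gamma^2\pi(z_t),\qquad0\le\pi(z)\le\min\{|z\tilde f(z)|,\,2K^3\}.\tag{9}$$
Continuity of $f$ gives $|\tilde f-f|\le1/m$ on $J$. Outside $J$, the values of $f$ are multiples of $1/m$, so $\tilde f=f$ except at the three jumps.

**Step 3: Entering the cycle.** By (9), each step raises $1/s_t$ by at most $8\gamma^2K^3$. Suppose that $y_t=K$ and $s_t>K$. Then $z_t>K^2$, so $y_{t+1}=-K$. Next, $s_{t+1}>K/2$ gives $z_{t+1}<-K^2/2$, so $y_{t+2}=K$.

Thus $y_t$ alternates between $K$ and $-K$ until the first odd time $t_0$ with $s_{t_0}\le K$. During this phase, $1/s_t$ grows by two fixed positive increments that do not depend on $p$. Since $1/s_1$ is strictly increasing in $p$, we can choose $p$ so that $s_{t_0}\neq K$.

Then $z_{t_0}\in(K^2/2,K^2)$, so $y_{t_0+1}=2/K-1$. Writing $s=s_{t_0+1}$, we have $0<1/s-1/K\le24\gamma^2K^3$. Consequently $K-1\le s<K$, and
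$$|z_{t_0+1}-\zeta_{L+1}(s)|=\frac{2(K-s)}K\le48\gamma^2K^4.\tag{10}$$

**Step 4: Staying on the cycle.** For $t>t_0$, let $j(t)\equiv L+t-t_0\pmod{L+3}$ and $e_t=|z_t-\zeta_{j(t)}(s_t)|$. Put
$$\xi=2K/m,\qquad\epsilon=3\xi K^{L+2}=6K^{-L-3}.$$
Note that $\epsilon^2\le\xi$. We claim that $e_t\le\epsilon$ as long as $s_t\ge17$.

Suppose that $e_t\le\epsilon$ and $s_t\ge17$. Then $z_t\in J$ and $y_t\ge-1$. By (9),
$$z_{t+1}=\frac{z_t-s_t\tilde f(z_t)}{1+\rho_t},\qquad s_{t+1}=\frac{s_t}{1+\rho_t},\qquad\rho_t=4\gamma^2s_t\pi(z_t)\le8\gamma^2K^4.$$
The first numerator is at most $3K^2$ in absolute value, so
$$|z_{t+1}-\Phi_{s_t}(z_t)|\le K/m+24\gamma^2K^6.$$
Replacing $s_t$ by $s_{t+1}\ge16$ moves each $\zeta_j$ by at most $8\gamma^2K^6$. These errors sum to at most $\xi$. The Lipschitz bound and (8) now give
$$e_{t+1}\le Ke_t+\xi\ \text{ in general},\qquad e_{t+1}\le e_t^2+\xi\ \text{ if }j(t)=L+1.$$

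If $e_t\le\epsilon$ at a time with $j(t)=L+1$, then $e_{t+1}\le2\xi$. In each of the next $L+2$ steps, $e+\xi$ grows by a factor of at most $K$. So $e\le3\xi K^{L+2}=\epsilon$ up to and including the next time with $j=L+1$. Inequality (10) starts the induction, and the claim follows.

In particular, $|z_t|\ge1+1/K>b_1^\pm=1+1/m$. Some point is therefore misclassified as long as $s_t\ge17$.

**Step 5: Counting steps.** If $j(t)<L$, then $s_t|f(\zeta_j)|=A_j+A_{j+1}\le4$. Hence $|z_t|\le3$ and $s_t|\tilde f(z_t)|\le4+K(\epsilon+1/m)\le5$, so (9) gives $\rho_t\le60\gamma^2$. Each of the other three steps in a period has $\rho_t\le8\gamma^2L$.

One period thus lowers $\log s_t$ by at most $84\gamma^2L$. Starting from $s\ge K-1$, we obtain
$$N\ge L\left\lfloor\frac{\log((K-1)/17)}{84\gamma^2L}\right\rfloor\ge\frac{\log K}{100\gamma^2}$$
for large $K$, where the last step uses $L\le\gamma^{-2}$. ∎

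## 4 Possible Extensions

The iterated logarithm is an asymptotic statement. Our construction needs $n$ to be very large, and we have not determined the leading constant in Theorem 3.1.

The two rows of Table 1 also suggest an intermediate problem. Theorem 3.2 tunes the data to the exact value of $\eta$, while Theorem 2.1 lets $\eta$ be as large as the data require. We do not know whether a random stepsize of size $\operatorname{poly}(n/\gamma)$ achieves the smaller bound, in expectation, on every dataset.

## Appendix A: Deferred Proofs from Section 2

**Proof of Lemma 2.1.** Let $S_t=\sum_{r<t}\sum_i\chi(\langle v_r,x_i\rangle)$. Each update has nonpositive inner product with the current iterate and has norm at most $S_{t+1}-S_t\le n$. Hence $(\gamma S_t)^2\le\|v_t\|^2\le nS_t$, so $S_t\le n/\gamma^2$ and $\|v_t\|\le n/\gamma$. Until a strict separator is found, $S_t$ grows by at least $1/2$ per step. So one is found, at a first time $N'$.

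Let $\delta$ be the smallest nonzero value of $|\langle v_t,x_i\rangle|$ with $t\le N'$, and let $r_t=w_t-\frac\eta nv_t$. Since the sigmoid is $\frac14$-Lipschitz,
$$\Big|\frac1{1+e^{\langle w_t,x_i\rangle}}-\chi(\langle v_t,x_i\rangle)\Big|\le\frac{\|r_t\|}4+e^{-\eta\delta/n}.$$
Thus $\|r_{t+1}\|\le(1+\eta/4)\|r_t\|+\eta e^{-\eta\delta/n}$, and $r_t\to0$ as $\eta\to\infty$ for every $t\le N'$.

It follows that $F(w_{N'})\le e^{-\eta\delta/n+o(1)}$, while $F(w_t)\ge(\log2-o(1))/n$ for $t<N'$. So $\tau_\eta=N'$ for large $\eta$. Finally, $\|w_t\|\le\eta t$ keeps $F(w_t)$ away from zero over any bounded range of $\eta$. Hence $N(X)=N'$. ∎

**Proof of Theorem 2.2.** Write $w_t=(\hat w_t,\tilde w_t)$, $\tau=\tau_\eta$ and $\lambda=\log(8\eta)/\gamma$. Here an oscillation is a time $1\le t<\tau-1$ with $\tilde w_t\tilde w_{t+1}<0$. For $\eta\ge\eta_0$, Lemmas 2.1, 2.3, 2.4 and 2.6 of Crawshaw and Liu (2026) give, respectively:

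(i) $\hat w_t$ is increasing, and $\hat w_1\ge\max\{\gamma\eta/2,8\lambda\}$.

(ii) $\hat w_t\le\eta/\gamma$ at every oscillation.

(iii) If $1\le t<\tau$ and $q_i\tilde w_t<0$, then $\langle w_{t+1},x_i\rangle\ge\langle w_t,x_i\rangle$.

(iv) If $t<\tau$, then some time in $[t,\,t+1+4n/\gamma+192/\gamma^2]$ is an oscillation or equals $\tau$.

For $1\le t<\tau$, some point has $\langle w_t,x_i\rangle<\log(8\eta)$, so $|\tilde w_t|>\gamma(\hat w_t-\lambda)>0$. Put
$$G_t=\frac1n\sum_{i:\,q_i\tilde w_t<0}\frac1{1+e^{\langle w_t,x_i\rangle}}.$$
Let $t'$ be the first oscillation at or after $t$, if there is one. By (iii), $G_t\ge G_{t'}$. Only the points counted in $G_{t'}$ push $\tilde w_{t'}$ toward zero, so $\eta G_{t'}\ge|\tilde w_{t'}|+|\tilde w_{t'+1}|$. Therefore
$$\hat w_{t+1}-\hat w_t\ge\gamma\eta G_t\ge2\gamma^2(\hat w_t-\lambda).$$

By (i) and (ii), the last oscillation $t^*$ satisfies $(1+2\gamma^2)^{t^*-1}\cdot7\gamma\eta/16\le\eta/\gamma$. Using $1/\log(1+x)\le1+1/x$ and $\gamma\le1/6$, we get $t^*+2\le(\log(1/\gamma)+1)/\gamma^2$. Now apply (iv) at $t^*+1$, with $t^*=0$ if there is no oscillation. ∎

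## Appendix B: Deferred Proofs from Section 3

**Proof of Lemma 3.1.** The first dataset is that of Crawshaw and Liu: $x_1=(\gamma,-\gamma)$ and $n-1$ copies of $x_2=(\gamma,\sqrt{1-\gamma^2})$. We have
$$\langle v_1,x_1\rangle=\tfrac\gamma2\big((n+1)\gamma-(n-1)\sqrt{1-\gamma^2}\big)\le-n\gamma/9.$$
Since $\langle x_1,x_2\rangle<0$, each step raises this inner product by at most $2\gamma^2$. So $N\ge n/(18\gamma)$.

For the second, take $(\gamma,\frac23)$, $(\gamma,-\frac13)$ and $n-2$ copies of $(\gamma,0)$, and write $v_t=(h_t,y_t)$. While $\gamma h_t<1/18$, exactly one point is misclassified, $y_t$ cycles through $\frac16,-\frac16,\frac12$, and $h_t=\gamma(n/2+t-1)$. So $N\ge1/(18\gamma^2)-n/2$. ∎

**Proof of Theorem 3.2.** The claim is trivial for $\gamma>1/20$, so assume $\gamma\le1/20$.

**Step 1: The dataset.** For a parameter $\xi\in[0,4\gamma^2]$, put $c_2=\sqrt{1-\gamma^2}$ and $c_1=c_2-\xi$. Both are at least $c:=1-5\gamma^2>0.98$. Take $\lfloor n/2\rfloor$ copies each of $(\gamma,-c_1)$ and $(\gamma,c_2)$, and add $(\gamma,0)$ if $n$ is odd. The margin is $\gamma$.

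Let $\omega=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$, and extend $c_t$ with period two. Write $w_t=(\hat w_t,(-1)^{t+1}Y_t)$ and $a_t=\gamma\hat w_t-c_tY_t$. Thus $a_t$ is the inner product of $w_t$ with the first group for odd $t$, and with the second group for even $t$.

Call $t$ *good* if $0\le a_t\le\log\eta$. At a good time, $F(w_t)\ge\omega\log(1+1/\eta)>1/(8\eta)$. We will choose $\xi$ so that many consecutive times are good.

By (i), $\gamma\hat w_t\ge8\log(8\eta)$. So at a good time $Y_t>1$, and every point outside the active group has sigmoid weight at most $\eta^{-8}$. With $\alpha_t=\eta\omega/(1+e^{a_t})$, the update is
$$\hat w_{t+1}=\hat w_t+\gamma(\alpha_t+r_t),\qquad Y_{t+1}=-Y_t+c_t\alpha_t-r_t',\qquad0\le r_t,r_t'\le\gamma^2.\tag{11}$$

**Step 2: Good times make slow progress.** If $t$ and $t+1$ are good, then $Y_t+Y_{t+1}\le\gamma(\hat w_t+\hat w_{t+1})/c$. By (11) and $\hat w_t\ge3/\gamma$,
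$$\hat w_{t+1}-\hat w_t\le\frac{\gamma^2}{c^2}(\hat w_t+\hat w_{t+1})+3\gamma^3\le\Big(\frac{\gamma^2}{c^2}+\gamma^4\Big)(\hat w_t+\hat w_{t+1}).$$
Hence $\log(\hat w_{t+1}/\hat w_t)\le2\gamma^2(1+12\gamma^2)$. Since $\hat w_1=\eta\gamma/2$, we have $\gamma\hat w_t\le\eta/20$ whenever $1,\dots,t$ are good and
$$t-1\le T_0:=\frac{\log(1/(10\gamma^2))}{2\gamma^2(1+12\gamma^2)}.$$
Note that $T_0\ge(\log(1/\gamma)-3)/\gamma^2$.

**Step 3: Choosing $\xi$.** We construct nested closed intervals $I_t$ such that the times $1,\dots,t$ are good for every $\xi\in I_t$, and $a_t$ takes the values $0$ and $\log\eta$ at the two endpoints.

First, $a_1=\eta(\gamma^2-c_1\omega\xi)/2$ exceeds $\log\eta$ at $\xi=0$ and is negative at $\xi=4\gamma^2$. By continuity, $I_1$ exists.

Now suppose that $I_t$ exists and $t-1\le T_0$. At the endpoint with $a_t=\log\eta$, we have $\alpha_t\le1/2$. So $Y_{t+1}<0$, and $a_{t+1}>\gamma\hat w_{t+1}>\log\eta$.

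At the endpoint with $a_t=0$, we have $\alpha_t\ge\eta/6$ and $Y_t=\gamma\hat w_t/c_t$. Then (11) and Step 2 give
$$a_{t+1}\le\gamma\hat w_t+\gamma^2\eta+\frac{\gamma\hat w_t}c+1-\frac{c^2\eta}6\le(0.102+0.003-0.160)\eta+1<0.$$
Since $a_{t+1}$ is continuous in $\xi$, a suitable subinterval $I_{t+1}\subset I_t$ exists.

Any $\xi\in I_{\lfloor T_0\rfloor+1}$ gives $\tau_\eta>T_0$. ∎
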